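# Worst-Case Page Curve for Local-Operator Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Haar random dynamics, the local-operator entanglement (LOE) of any fixed traceless operator with bounded normalized moments follows the Page curve. We determine how far this extends when the operator is chosen after the unitary is known. Consider $N\to\infty$ qubits, a cut with two extensive sides, and all traceless Hermitian operators that leave at least $\ell\ge1$ qubits idle. With high probability, their smallest von Neumann LOE falls short of the Page value by a fraction $(1+o(1))4^{-\ell}$, up to a vanishing additive error. One idle qubit therefore forces three quarters of the maximal volume law, and all these operators attain the Page value simultaneously exactly when $4^\ell/N\to\infty$. For finite Rényi index $k>1$ the threshold is extensive, and we locate it to within $O(\log N)$ qubits. A construction shows that no unitary has a better worst case at leading order. At fixed $\ell$, the best fidelity of a Schmidt truncation has two plateaus, $4^{-\ell}$ and $2\cdot4^{-\ell}$. The second is absent for a random subspace of the doubled Hilbert space.

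---

*Introduction.—* The entanglement of a Heisenberg operator $O_U=U^\dagger OU$ is used both to diagnose many-body chaos and to measure the cost of simulating it [1–3]. Take $N$ qubits, split into parts $A$ and $B$ of dimensions $a=2^{N_A}\le b$, and let $D=ab$. We use the inner product $\langle K,K'\rangle=\operatorname{tr}K^\dagger K'$ and normalize $\|O\|_2=1$. Write the operator Schmidt decomposition as $O_U=\sum_{j=1}^{a^2}\sqrt{p_j}\,A_j\otimes B_j$, with $p_1\ge p_2\ge\cdots$. It defines the purities, the *local-operator entanglement* (LOE) entropies and the truncation fidelities,

$$
P^{(k)}=\sum_jp_j^k,\qquad E^{(k)}=\frac{\log P^{(k)}}{1-k},\qquad F_\chi=\sum_{j\le\chi}p_j . \tag{1}
$$

The fidelity $F_\chi$ is the largest squared overlap of $O_U$ with a normalized operator of Schmidt rank at most $\chi$. It thus limits every matrix product operator of bond dimension $\chi$ across the cut.

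The benchmark for these entropies is the Page curve [4] of the doubled Hilbert space. Let $\gamma=a^2/b^2$, and let $\mu_\gamma$ be the Marchenko–Pastur law with mean $1$ and variance $\gamma$, which is supported in $[0,4]$. The Page values are

$$
S^{(k)}=\log a^2+\frac{1}{1-k}\log\int x^k\,d\mu_\gamma,\qquad S^{(1)}=\log a^2-\frac\gamma2 . \tag{2}
$$

For Haar random $U$, the second purity was computed in Refs. [5,6]. McDonough *et al.* obtained the Marchenko–Pastur law under conditions on the spectrum of $O$ [7]; see also Ref. [8] for Wishart matrices. Dowling and Pappalardi [9] derived the Page curve and its first finite-size correction for traceless operators with bounded normalized moments. They emphasized that the leading terms do not depend on the initial operator. Late-time Hamiltonian dynamics is studied in Refs. [9,10].

These Haar results fix $O$ before $U$ is drawn. Does a single unitary bring *every* operator of a given support size to the Page curve? Some restriction is needed, since $O=UKU^\dagger$ with $K$ a Pauli string has no LOE. We call a qubit *idle* if $O$ acts on it as the identity. For $1\le\ell\le N-1$, let $\mathcal O_\ell$ be the set of normalized traceless Hermitian operators with at least $\ell$ idle qubits, in any positions. We put no other condition on their spectra.

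The corresponding question for states concerns the least entangled vector of a random subspace, and it is well studied [11–13]. Those results do not apply here, because operators are rotated by $U\otimes\bar U$ and not by a Haar unitary of the doubled space. Such conjugate pairs have exceptional directions [14], and moment calculations such as Ref. [15] treat inputs that are independent of $U$.

In this work, we find the worst-case Page curve. Throughout, $N\to\infty$, the cut satisfies $fN\le N_A\le N/2$ for a fixed $f>0$, and $\ell$ may depend on $N$. For Haar random $U$, with error terms understood in probability, we prove that

$$
\boxed{\;\min_{O\in\mathcal O_\ell}E^{(1)}=S^{(1)}-(1+o(1))\,4^{-\ell}\log a^2+o(1).\;} \tag{3}
$$

For $\ell=1$ this is a volume law with coefficient exactly $3/4$. For each fixed $1<k<\infty$,

$$
\min_{O\in\mathcal O_\ell}E^{(k)}=\min\Big\{S^{(k)},\ \frac{k}{k-1}\,\ell\log4\Big\}+O(\log 2\ell). \tag{4}
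$$

The error in Eq. (4) improves to $o(1)$ if $\ell=o(N)$, and also if $\ell\ge(1-1/k)N_A+\log_2N$. For fixed $0<k<1$, the minimum is $S^{(k)}-O(\log N)$ for every $\ell$, and $S^{(k)}+o(1)$ when $\ell\to\infty$. When $\ell\to\infty$, the *maximum* over $\mathcal O_\ell$ is $S^{(k)}+o(1)$ for every fixed $0<k<\infty$.

Hence all of $\mathcal O_\ell$ reaches the von Neumann Page value, up to $o(1)$, if and only if $4^\ell/N\to\infty$. For $k>1$, the threshold is $\ell=(1-1/k)N_A+O(\log N)$. We also show that no unitary, random or not, improves on Eqs. (3) and (4) at leading order.

Behind Eq. (3) lies a staircase in the best achievable fidelity:

$$
\max_{O\in\mathcal O_\ell}F_\chi=
\begin{cases}
4^{-\ell}+O(N^{-2}), & 1\le\chi\le a/N^{72},\\[2pt]
2\cdot4^{-\ell}+O(N^{-2}), & 2a\le\chi\le a^2/N^{72}.
\end{cases} \tag{5}
$$

The power of $N$ is not optimized. The rest of this work proves these statements.

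*Random Subalgebras and their Geometry.—* We first collect the tools. We write $\|\cdot\|$ for the operator norm, and $C,c>0$ for constants depending at most on $f$ and $k$. Haar measure on $\mathrm U(D)$ satisfies a logarithmic Sobolev inequality with constant $O(1/D)$ [16]. Thus a function $g$ that is $L$-Lipschitz in $\|\cdot\|_2$ obeys

$$
\Pr\big(|g-\mathbb Eg|>t\big)\le4e^{-cDt^2/L^2}. \tag{6}
$$

By the Otto–Villani theorem [17], a random unitary $V$ with law $\nu$ can moreover be coupled to a Haar unitary $V'$ so that

$$
\mathbb E\|V-V'\|_2^2\le \frac CD\,\mathrm{KL}(\nu\,\|\,\mathrm{Haar}), \tag{7}
$$

where KL is the relative entropy.

Put $r=2^\ell$ and $m=D/r$, and fix a set $I$ of $\ell$ idle qubits. The evolved operators form a subalgebra whose traceless part has dimension $m^2-1$. The orthogonal projection onto that part is

$$
\mathcal E(K)=\frac1{r^2}\sum_{Q}Q_UKQ_U-\frac{\operatorname{tr}K}{D}\,\mathbb 1, \tag{8}
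$$

where $Q$ runs over the $r^2$ Pauli strings on $I$.

Our first estimate controls the large Schmidt weights. Let $1/\theta$ be a power of two with $a^{-1/40}\le\theta\le1/N$, and set $\kappa=\theta^{18}$ and $\eta=CN^2\theta$. With probability tending to one,

$$
\|\mathcal E(K_1+K_2)\|_2^2\le4^{-\ell}\big(\|K_1+K_2\|_2^2+\|K_2\|_2^2\big)+\eta\big(\|K_1\|_2^2+\|K_2\|_2^2\big). \tag{9}
$$

This holds simultaneously for all $I$, all $K_1$ of Schmidt rank at most $\kappa a$, and all $K_2$ of Schmidt rank at most $\kappa a^2$. On the same event, $|\langle\phi|Q_U|\phi\rangle|\le4\theta$ for every Pauli string $Q\ne\mathbb 1$ and every state $\phi$ that is a product across the cut.

A direct union bound does not give Eq. (9). Operators of Schmidt rank $R$ have about $Rb^2$ parameters, while Eq. (6) may give a tail no smaller than $e^{-CD}$. Appendices A and B resolve this by showing that the poorly concentrated parts of these operators have small covering numbers.

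Our second estimate controls the bulk of the spectrum. Let $O\in\mathcal O_\ell$ be any measurable function of $U$, for example a minimizer of the LOE. In App. C we construct a Haar unitary $V$ and a traceless real diagonal matrix $\Lambda$, *independent* of $V$, such that

$$
\mathbb E\|O_U-V\Lambda V^\dagger\|_2^2\le C\ell\,4^{-\ell},\qquad\|\Lambda\|_2=1,\qquad\|\Lambda\|\le2^{-\ell/2}. \tag{10}
$$

Appendix D shows that, when $\ell\to\infty$, the Schmidt weights of $V\Lambda V^\dagger$, multiplied by $a^2$, follow $\mu_\gamma$ with convergence of all moments.

*Worst-Case Page Curve.—* We begin with a construction valid for every unitary. Summing $\|\mathcal E(K)\|_2^2$ over the $D^2-1$ normalized non-identity Pauli strings $K$ gives the rank of $\mathcal E$. Some $K$ therefore has $\|\mathcal E(K)\|_2^2\ge w$, where

$$
w=\frac{m^2-1}{D^2-1},\qquad \tfrac34\,4^{-\ell}\le4^{-\ell}-D^{-2}\le w\le4^{-\ell}. \tag{11}
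$$

Define $O\in\mathcal O_\ell$ by $O_U=\mathcal E(K)/\|\mathcal E(K)\|_2$. Its squared overlap with $K$ is at least $w$, so $p_1\ge w$ across every cut. Consequently,

$$
E^{(1)}\le(1-w)\log a^2+\log2,\qquad E^{(k)}\le\frac k{k-1}\log\frac1w\quad(k>1). \tag{12}
$$

Together with $E^{(k)}\le\log a^2$, this shows that no unitary improves on Eqs. (3) and (4) at leading order. From now on $U$ is Haar random.

We next prove the staircase. Let $1\le\chi_1\le\kappa a$ and $\chi_1\le\chi_2\le\kappa a^2$. Let $K_1$ consist of the Schmidt terms of $O_U$ with $j\le\chi_1$, and $K_2$ of those with $\chi_1<j\le\chi_2$. Denote their squared norms by $x$ and $y$. Since $O_U=\mathcal E(O_U)$, we have $|\langle K,O_U\rangle|\le\|\mathcal E(K)\|_2$ for every $K$. Applying Eq. (9) to $K_1$ and to $2K_1+K_2$ gives

$$
x^2\le(4^{-\ell}+\eta)\,x,\qquad(2x+y)^2\le(4^{-\ell}+\eta)(4x+2y).
$$

Thus every $O\in\mathcal O_\ell$ satisfies

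$$
F_{\chi_1}\le4^{-\ell}+\eta,\qquad F_{\chi_1}+F_{\chi_2}\le2(4^{-\ell}+\eta). \tag{13}
$$

Unless stated otherwise we take $\theta\in[N^{-4},2N^{-4})$, so that $\kappa\ge N^{-72}$ and $\eta=O(N^{-2})$. Equation (13) then gives both upper bounds in Eq. (5). The operator constructed above attains the first plateau.

For the second plateau, take a product state $\phi$ and a Pauli string $Q\ne\mathbb 1$ on $I$, and set

$$
K=Q_U|\phi\rangle\langle\phi|+|\phi\rangle\langle\phi|Q_U. \tag{14}
$$

This Hermitian operator has Schmidt rank at most $2a$, satisfies $\|K\|_2^2\ge2$, and commutes with $Q_U$. The strings $\mathbb 1$ and $Q$ in Eq. (8) therefore each contribute $r^{-2}\|K\|_2^2$ to $\langle K,\mathcal E(K)\rangle$.

For any other string $Q'$, the quantity $\langle K,Q'_UKQ'_U\rangle$ is a sum of four terms. Each has modulus $|\langle\phi|Q'_U|\phi\rangle|^2$ or $|\langle\phi|(QQ')_U|\phi\rangle|^2$, and so is $O(\theta^2)$. The trace term is also $O(\theta^2)$. Hence $O_U\propto\mathcal E(K)$ has $F_{2a}\ge2\cdot4^{-\ell}-O(\theta^2)$, which completes Eq. (5).

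We turn to the entropies. By passing to subsequences, we may assume that $\gamma$ converges and that $\ell$ is either constant or tends to infinity. Write $x_j=a^2p_j$, and use primes for the quantities belonging to $V\Lambda V^\dagger$. Singular values are $1$-Lipschitz in the Hilbert–Schmidt norm, so Eq. (10) gives

$$
\Delta^2:=\sum_j\Big(\sqrt{p_j}-\sqrt{p'_j}\Big)^2=O(\ell\,4^{-\ell}). \tag{15}
$$

First consider $k=1$. With $W(x)=\sum_{j:\,x_j>x}p_j$, we have the identity

$$
\log a^2-E^{(1)}=\sum_jp_j\log\min(x_j,16)+\int_{16}^{a^2}W(x)\frac{dx}x. \tag{16}
$$

The sum always lies in $[-1/e,\log16]$. It equals $a^{-2}\sum_j\varphi(\sqrt{x_j})$ for $\varphi(y)=y^2\log\min(y^2,16)$, which obeys

$$
|\varphi(y)-\varphi(y')|\le C(1+y+y')\,|y-y'|. \tag{17}
$$

By Cauchy–Schwarz, the sum differs from its primed version by at most $C\Delta$. For $\ell\to\infty$, it is therefore $\int x\log x\,d\mu_\gamma+o(1)=\gamma/2+o(1)$.

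We split the integral in Eq. (16) at $x=1/\kappa$. At most $a^2/x$ indices have $x_j>x$, so $W(x)\le F_{a^2/x}$. Pairing the rank $\chi$ with the rank $a\chi$ and using Eq. (13), we obtain

$$
\begin{aligned}
\int_{1/\kappa}^{a^2}W(x)\frac{dx}x
&\le\int_1^{\kappa a}\big(F_\chi+F_{a\chi}\big)\frac{d\chi}\chi+\int_{\kappa a}^aF_\chi\frac{d\chi}\chi\\
&\le2(4^{-\ell}+\eta)\log a=4^{-\ell}\log a^2+o(1).
\end{aligned} \tag{18}
$$

This step needs the joint bound in Eq. (13). Using the two plateaus separately would lose a factor of $3/2$.

The remaining range $16\le x\le1/\kappa$ contributes at most $72\log N$, which suffices for constant $\ell$. For $\ell\to\infty$, note that each $j$ satisfies either $p_j\le4p'_j$ or $p_j\le4(\sqrt{p_j}-\sqrt{p'_j})^2$. Hence $W(x)\le4W'(x/4)+4\Delta^2$, and

$$
\int_{16}^{1/\kappa}W(x)\frac{dx}x\le4\sum_jp'_j\log_+\frac{x'_j}4+C\Delta^2\log N=o(1)+O(\ell\,4^{-\ell}\log N). \tag{19}
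$$

Here we used that $\mu_\gamma$ is supported in $[0,4]$. The last term is $o(N4^{-\ell})$ for $\ell\le\sqrt N$, and $o(1)$ otherwise. Since $\log a^2$ is of order $N$, this proves the lower bound in Eq. (3).

Conversely, for the operator with $p_1\ge w$, the integral in Eq. (16) is at least

$$
w\log\frac{a^2w}{16}=4^{-\ell}\log a^2-O(\ell\,4^{-\ell})-o(1).
$$

This proves the upper bound in Eq. (3). Since the integral is always nonnegative, we also get $\max E^{(1)}\le S^{(1)}+o(1)$ for $\ell\to\infty$.

Next consider $k>1$. Let $\pi_k=\exp[-(k-1)S^{(k)}/2k]$, which is of order $a^{-(1-1/k)}$. The quantity $(P^{(k)})^{1/2k}$ is the $2k$-norm of the vector $(\sqrt{p_j})_j$. For $\ell\to\infty$, the triangle inequality and Eq. (15) give the upper bound in

$$
\max\big\{\sqrt w,\ (1-o(1))\pi_k\big\}\le\max_{O\in\mathcal O_\ell}\big(P^{(k)}\big)^{1/2k}\le(1+o(1))\pi_k+O\big(\sqrt\ell\,2^{-\ell}\big). \tag{20}
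$$

The lower bound comes from Eq. (11) and from a fixed single-qubit Pauli operator, which has $E^{(k)}=S^{(k)}+o(1)$ for every $k>0$ by App. D. Taking logarithms proves Eq. (4) for $\ell\to\infty$. If $\ell\ge(1-1/k)N_A+\log_2N$, then $\sqrt\ell\,2^{-\ell}=o(\pi_k)$, and the error is $o(1)$.

For $\ell=o(N)$, which includes constant $\ell$, choose instead the smallest admissible $\theta$. Then $\eta$ is exponentially small in $N$, and $\chi=\lfloor\kappa a\rfloor\ge\sqrt a$. Since $p_j\le1/\chi$ for $j>\chi$, Eq. (13) gives

$$
w^k\le\max_{O\in\mathcal O_\ell}P^{(k)}\le(4^{-\ell}+\eta)^k+\chi^{1-k}.
$$

Both sides are $(1+o(1))4^{-k\ell}$, so Eq. (4) again holds with error $o(1)$.

To bound the maximal entropy when $\ell\to\infty$, use $x_j^k\ge\min(x_j,4)^k$. The right side is a Lipschitz function of $\sqrt{x_j}$, so by Eq. (15) its average is $\int x^kd\mu_\gamma+o(1)$. Hence $\max E^{(k)}\le S^{(k)}+o(1)$.

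Finally, let $0<k<1$. The function $y^{2k}$ is Hölder continuous for $k\le1/2$, and obeys Eq. (17) otherwise. For $\ell\to\infty$, Eq. (15) thus gives $E^{(k)}=S^{(k)}+o(1)$ for both the minimizer and the maximizer. For arbitrary $\ell$, Eq. (13) leaves weight at least $1/2-2\eta$ beyond rank $\chi=\lfloor\kappa a^2\rfloor$. Therefore $P^{(k)}\ge(1/2-2\eta)\chi^{1-k}$, and $E^{(k)}\ge\log a^2-O(\log N)$.

*Relation to Hamiltonian Dynamics.—* The worst case separates Haar dynamics from local Hamiltonian dynamics at leading order. Let $A$ be an interval of a chain. Let $H$ be traceless and of finite range, with bounded couplings and $\operatorname{tr}H^2\ge cND$. Choose $\ell=o(N)$ qubits, and let $h$ collect the Pauli terms of $H$ that touch them.

The operator $O\propto H-h$ belongs to $\mathcal O_\ell$ and evolves to a multiple of $H-h(t)$. The Schmidt rank $\chi_0$ of $H$ is bounded, so $F_{\chi_0}\ge1-O(\ell/N)$ at all times. Hence

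$$
E^{(1)}\le\log(2\chi_0)+O(\ell/N)\log a^2=O(\ell), \tag{21}
$$

however chaotic $H$ is. This operator has extensive support, so Eq. (21) makes no statement about few-site operators.

*Discussion.—* For a fixed initial operator, the leading terms of the LOE agree with those of a random state in the doubled space [9]. Equation (5) shows a limit of this correspondence.

To compare, replace the subalgebra by a uniformly random subspace of the same dimension, at fixed $\ell$. The projection of a fixed unit vector has length $2^{-\ell}+o(1)$, and deviations of size $t$ have probability at most $Ce^{-cD^2t^2}$. Unit vectors of Schmidt rank at most $\chi$ have a $t$-net of size $e^{C\chi b^2\log(1/t)}$. A union bound, as in Ref. [11], gives $\max F_\chi=4^{-\ell}+o(1)$ for all $1\le\chi=o(a^2)$. The second plateau therefore comes from operator multiplication, which lets the operator in Eq. (14) commute exactly with a scrambled Pauli string.

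The consequence for simulation is clearest at the half-chain cut with one idle qubit. No operator in $\mathcal O_1$, even one tailored to $U$, can be approximated after evolution with fidelity above $1/4+o(1)$ at bond dimension $2^{N/2}/N^{72}$. At bond dimension $2^N/N^{72}$, the limit is $1/2+o(1)$. Both constants are optimal.

*Outlook.—* We have not determined the constant term of Eq. (3) at fixed $\ell$, where our error is $O(\log N)$. Nor have we removed the logarithmic error in Eq. (4) for extensive $\ell$ below the threshold. It would also be interesting to know whether the second plateau is unavoidable for every unitary, and whether circuits of polynomial size can attain the coefficient $1-4^{-\ell}$.

# Supplemental Material

## Appendix A: Covering Operators of Low Schmidt Rank

We use three standard facts.

1. A subset of the unit ball of a $d$-dimensional real normed space contains a $t$-net of size at most $(3/t)^d$, for $t\le1$ [18].
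2. (Sudakov's inequality [18].) A set $T$ in Euclidean space is covered by $\exp(C\omega^2/t^2)$ balls of radius $t$. Here $\omega=\mathbb E\sup_{v\in T}\operatorname{Re}\langle G,v\rangle$ is its Gaussian width.
3. A centered Gaussian $d_1\times d_2$ matrix $Z$ obeys $\mathbb E\|Z\|\le\sqrt{2v\log(d_1+d_2)}$, where $v=\max\{\|\mathbb EZZ^\dagger\|,\|\mathbb EZ^\dagger Z\|\}$ [19, Theorem 4.1.1].

Let $\mathcal R(K)$ be the $a^2\times b^2$ realignment of $K$, whose singular values are the Schmidt coefficients. If its rank is at most $R$, it factors into an $a^2\times R$ isometry and an $R\times b^2$ matrix. By Fact 1, operators with Schmidt rank at most $R$ and $\|K\|_2\le1$ therefore have a $\theta$-net of size

$$
\exp\big(CRb^2\log(1/\theta)\big). \tag{A1}
$$

Let $\theta$ be as in Eq. (9). The *left marginals* of $K$ are $\operatorname{tr}_AKK^\dagger$ and $\operatorname{tr}_BKK^\dagger$, and its *right marginals* are those of $K^\dagger K$. For $1\le R\le a^2$, put $\lambda=\theta^{14}a/R$. Let $\mathcal T_R$ be the set of $K$ with $\|K\|_2\le1$, Schmidt rank at most $R$, and all four marginals of norm at most $\lambda$. This set is closed under adjoints. We call $K$ *tame* if it belongs to some $\mathcal T_R$.

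**Covering lemma.** *There are deterministic finite sets $\mathcal N_1,\dots,\mathcal N_{N+1}$ with $\log|\mathcal N_j|\le C\theta^3D\,4^j$, whose elements $M\in\mathcal N_j$ satisfy $\|M\|_2\le1$ and $\|M\|\le2^{1-j}$, such that every tame $K$ is within $CN\theta$, in $\|\cdot\|_2$, of a sum $\sum_jM_j$ with $M_j\in\mathcal N_j$.*

There are at most $D$ values of $R$, so it suffices to prove this for one $R$. Put $\delta=\theta^4$ and $s_*=\delta\theta^2b/\lambda$, and note that $s_*\le\theta^{-8}D\le D^2$. For an integer $1\le s\le s_*$, define

$$
\mathcal Y=\big\{Y\in\mathbb C^{D\times s}:\ \|Y\|\le1,\ \ \|\operatorname{tr}_AYY^\dagger\|\le s\lambda,\ \ \|\operatorname{tr}_BYY^\dagger\|\le s\lambda\big\}.
$$

The main step is to show that, in the norm $\|\cdot\|_2$,

$$
\{KY:K\in\mathcal T_R,\ Y\in\mathcal Y\}\ \text{ is covered by }e^{C\theta^3Ds}\text{ balls of radius }3\theta. \tag{A2}
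$$

We first reduce the number of parameters in $Y$ by random sampling, in the spirit of Maurey's empirical method as used in Ref. [20]. Let $\Pi$ be a fixed projector of rank $\delta b$ on $B$, conjugated by a uniformly random Clifford unitary. It takes at most $e^{CN^2}$ values.

The traceless operator $X=\Pi/\delta-\mathbb 1$ has Pauli coefficients whose squares sum to $1/\delta-1$. Clifford averaging makes these coefficients uncorrelated, with equal variances. Hence, for $Z\ge0$,

$$
\mathbb E\,XZX=\frac{1/\delta-1}{b^2-1}\sum_{Q\ne\mathbb 1}QZQ\le\frac1{\delta b}\,(\operatorname{tr}_BZ)\otimes\mathbb 1,
$$

where $Q$ runs over Pauli strings on $B$. Taking $Z=YY^\dagger$ gives $\mathbb E\|KXY\|_2^2\le s\lambda/(\delta b)\le\theta^2$. So for each pair $K,Y$, some $\Pi$ satisfies $\|KY-K\Pi Y/\delta\|_2\le\theta$.

The set $\Pi\mathcal Y$ is contained in $\mathcal Y$, because $\operatorname{tr}_B\Pi Z\Pi\le\operatorname{tr}_BZ$ and $\operatorname{tr}_A\Pi Z\Pi=\Pi(\operatorname{tr}_AZ)\Pi$. It lies in a space of real dimension $2\delta Ds$. For each $\Pi$, choose a $\delta\theta$-net of $\Pi\mathcal Y$ in operator norm. Altogether this gives at most

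$$
\exp\Big(CN^2+2\delta Ds\log\frac3{\delta\theta}\Big)\le e^{C\theta^3Ds}
$$

points $Y'\in\mathcal Y$. Every $KY$ is within $2\theta$ of $KY'/\delta$ for one of them.

Now fix $Y'$, and let $G$ be a standard complex Gaussian $D\times s$ matrix. Since $\|\mathcal R(K)\|_1\le\sqrt R$,

$$
|\langle G,KY'\rangle|=|\langle GY'^\dagger,K\rangle|\le\sqrt R\,\|\mathcal R(GY'^\dagger)\|.
$$

Reshape the columns of $G$ and $Y'$ into $a\times b$ matrices $G_i$ and $Y'_i$. Then $\mathcal R(GY'^\dagger)=\sum_iG_i\otimes\overline{Y'_i}$. Its two variances in Fact 3 are $b\|\operatorname{tr}_BY'Y'^\dagger\|$ and $a\|\operatorname{tr}_AY'Y'^\dagger\|$, both at most $bs\lambda$. The Gaussian width of $\{KY'/\delta:K\in\mathcal T_R\}$ therefore satisfies

$$
\omega^2\le CNRbs\lambda/\delta^2=CN\theta^6Ds.
$$

By Fact 2 and $N\theta\le1$, this set is covered by $e^{C\theta^3Ds}$ balls of radius $\theta$. This proves Eq. (A2).

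To deduce the lemma, let $J\le N+1$ be the least positive integer with $4^J>s_*$. For $1\le j<J$, let $K^{[j]}=V\Sigma W^\dagger$ be the part of the ordinary singular value decomposition of $K$ with singular values in $(2^{-j},2^{1-j}]$. Its rank is at most $s=4^j$.

Set $Y_1=W$ and $Y_2=2^{-j}V\Sigma^{-1}$, padded with zero columns. Both belong to $\mathcal Y$, since they are contractions with $Y_1Y_1^\dagger\le sK^\dagger K$ and $Y_2Y_2^\dagger\le sKK^\dagger$. Moreover,

$$
K^{[j]}=2^j\,(KY_1)(K^\dagger Y_2)^\dagger,\qquad\|KY_1\|,\ \|K^\dagger Y_2\|\le2^{1-j}.
$$

Classify $K$ by the two balls of Eq. (A2) that contain these factors. Within one class, the operators $K^{[j]}$ differ by at most $24\theta$. Let $\mathcal N_j$ contain one representative $K^{[j]}$ from each class.

The remainder $K^{[J]}=K-\sum_{j<J}K^{[j]}$ has operator norm at most $2^{1-J}$. Classify $K$ by all its previous classes and by its nearest point in the net (A1). Since $Rb^2=\theta^8Ds_*<\theta^8D4^J$, there are at most $e^{C\theta^3D4^J}$ classes. Within each, the remainders differ by at most $CN\theta$. Choose representatives to form $\mathcal N_J$, and set $\mathcal N_j=\{0\}$ for $j>J$. This proves the lemma.

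## Appendix B: Overlap with a Random Subalgebra

Here we prove Eq. (9). We balance covering numbers against operator norms, as is done for suprema of quadratic processes in Ref. [21].

Let $\mathcal Q$ be the family of projectors

$$
q=\mathbb 1-(\mathbb 1-q_A)\otimes(\mathbb 1-q_B),
$$

where $q_A$ and $q_B$ are projectors of rank at most $\theta^4a$. Each $q$ has rank at most $2\theta^4D$. By Fact 1, $\mathcal Q$ has a $\theta$-net in operator norm of size $e^{C\theta^3D}$. For a Pauli string $Q$, define the Hermitian form

$$
\mathcal B_Q(K',K)=\langle K',Q_UKQ_U\rangle-\overline{\operatorname{tr}K'}\,\operatorname{tr}K/D .
$$

It is bounded by $2\|K'\|_2\|K\|_2$. We claim that, with probability tending to one,

$$
|\mathcal B_Q(K',K)|\le CN^2\theta,\qquad\|qQ_UK\|_2\le CN\theta,\qquad\|qQ_Uq\|\le4\theta \tag{B1}
$$

for all $N$-qubit strings $Q\ne\mathbb 1$, all tame $K,K'$ and all $q\in\mathcal Q$.

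The map $U\mapsto Q_U$ is $2$-Lipschitz, and the two-fold twirl gives

$$
\mathbb E\,Q_UZQ_U=\frac{D(\operatorname{tr}Z)\,\mathbb 1-Z}{D^2-1}. \tag{B2}
$$

For $M'\in\mathcal N_i$ and $M\in\mathcal N_j$, the mean of $\mathcal B_Q(M',M)$ is therefore $O(D^{-2})$. Its Lipschitz constant is at most $4\min(\|M'\|,\|M\|)$. By Eq. (6), it deviates from its mean by more than $\theta$ with probability at most $4\exp(-c\theta^2D\,4^{\max(i,j)})$.

There are only $\exp(C\theta^3D\,4^{\max(i,j)})$ such pairs. Since $\theta\to0$ and $\theta^2D\gg N$, a union bound covers all pairs, all $i,j$ and all $Q$. Summing over $i,j$ and using the covering lemma gives the first bound in Eq. (B1).

For the second bound, Eq. (B2) gives $\mathbb E\|qQ_UM\|_2^2\le3\theta^4$. The function $\|qQ_UM\|_2$ has Lipschitz constant $2\|M\|$. The same union bound, over $\mathcal N_j$ and the net of $\mathcal Q$, gives $\|qQ_UM\|_2\le2\theta$. We then sum over $j$ and add the approximation errors.

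For the third bound, take $q$ in the net of $\mathcal Q$, and $v$ in a $1/4$-net of the unit sphere of its range. There are at most $e^{C\theta^3D}$ such vectors. Each $\langle v|Q_U|v\rangle$ has mean zero and is $2$-Lipschitz, so all are at most $\theta$ in modulus with high probability. Thus $\|qQ_Uq\|\le2\theta$ on the net, and $\|qQ_Uq\|\le4\theta$ on all of $\mathcal Q$. Every product state lies in the range of some $q\in\mathcal Q$, so this also proves the statement following Eq. (9).

The rest of the argument is deterministic. By homogeneity, assume $\max(\|K_1\|_2,\|K_2\|_2)=1$. The operator $K_1$ is tame, because $R\le\theta^{18}a$ implies $\lambda\ge1$.

Let $q_A$ and $q_B$ project onto the eigenvalues above $1/(\theta^4a)$ of the left marginals of $K_2$. They define some $q\in\mathcal Q$. Define $q'$ in the same way from the right marginals. Decompose $K_2=K_0+X+Y+Z$ orthogonally, with

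$$
K_0=(\mathbb 1-q)K_2(\mathbb 1-q'),\quad X=qK_2(\mathbb 1-q'),\quad Y=(\mathbb 1-q)K_2q',\quad Z=qK_2q'.
$$

The projectors $\mathbb 1-q$ and $\mathbb 1-q'$ are products across the cut. Hence $K_0$ has Schmidt rank at most $\theta^{18}a^2$ and marginals bounded by $1/(\theta^4a)$, so it is tame.

Put $K=K_1+K_2$. For $Q\ne\mathbb 1$, expand $\mathcal B_Q(K,K)$ in the five pieces $K_1,K_0,X,Y,Z$. Every trace term involving $X$, $Y$ or $Z$ is $O(\theta^2)$, since these operators have rank at most $2\theta^4D$. The bounds in Eq. (B1) control the following terms.

- Terms with two tame pieces are $O(N^2\theta)$, by the first bound.
- Terms with exactly one tame piece are $O(N\theta)$, by the second bound applied to that piece or its adjoint.
- Terms in which both pieces carry $q$ on the left, or both carry $q'$ on the right, are $O(\theta)$, by the third bound.

Only the pair $X,Y$ remains, and we find

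$$
\mathcal B_Q(K,K)=2\operatorname{Re}\langle XQ_Uq',\,qQ_UY\rangle+O(N^2\theta). \tag{B3}
$$

Now let $Q$ run over the $r^2$ strings on $I$. The operator $\sum_QQ_UqQ_U$ has the same norm as the block Gram matrix $[\,q(QQ')_Uq\,]_{Q,Q'}$. Its diagonal blocks equal $q$, and its other blocks have norm at most $4\theta$. Its norm is thus at most $1+4r^2\theta$, and the same holds for $q'$. Cauchy–Schwarz gives

$$
\sum_Q\|XQ_Uq'\|_2\,\|qQ_UY\|_2\le(1+4r^2\theta)\,\|X\|_2\|Y\|_2\le\tfrac12(1+4r^2\theta)\,\|K_2\|_2^2 .
$$

Finally, $\mathcal B_{\mathbb 1}(K,K)\le\|K\|_2^2$. By Eq. (8),

$$
\|\mathcal E(K)\|_2^2=\frac1{r^2}\sum_Q\mathcal B_Q(K,K)\le\frac{\|K\|_2^2+\|K_2\|_2^2}{r^2}+CN^2\theta,
$$

which is Eq. (9).

## Appendix C: Coupling an Adaptive Operator to a Haar Rotation

We now prove Eq. (10). The bias caused by choosing $O$ after seeing $U$ is bounded by the information in that choice, an idea used in adaptive data analysis [22]. We apply it one spectral scale at a time, using successive conditional couplings as in Marton's method [23].

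Put $L=N-\ell$, so that $m=2^L$, and write

$$
O=r^{-1/2}\,Z\operatorname{diag}(u)Z^\dagger\otimes\mathbb 1_I .
$$

Here $Z\in\mathrm U(m)$, and $u$ is a real unit vector with zero sum and $|u_1|\ge|u_2|\ge\cdots$. Replace $u$ by a point of a $(1/r)$-net of the set of such vectors. This changes $O$ by at most $1/r$. The label $\xi=(I,u)$ now takes at most

$$
\binom N\ell(3r)^m\le(\ell+1)^L(3r)^m\le e^{Cm\ell}
$$

values.

Group the column indices into block $0$, which is $\{1\}$, and blocks $(2^{j-1},2^j]$ for $1\le j\le L$. Let $u_{(j)}$ be the largest $|u_i|$ in block $j$. Comparing each block with the preceding one gives

$$
\sum_j2^ju_{(j)}^2\le5. \tag{C1}
$$

To round $Z$, we need one observation. For isometries $Y,Y'$ of equal size, there is a unitary $T$ with $TY=Y'$ and

$$
\|T-\mathbb 1\|_2^2\le3\|Y-Y'\|_2^2. \tag{C2}
$$

Indeed, let $\Pi$ and $\Pi'$ project onto the orthogonal complements of their ranges. Let $W:\operatorname{ran}\Pi\to\operatorname{ran}\Pi'$ be a unitary polar factor of $\Pi'\Pi$, and let $c_i\in[0,1]$ be the singular values of $\Pi'\Pi$ on $\operatorname{ran}\Pi$. Then $T=Y'Y^\dagger+W$ works, because

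$$
\|W-\Pi\|_2^2=2\sum_i(1-c_i)\le2\sum_i(1-c_i^2)=2\|\Pi Y'\|_2^2\le2\|Y-Y'\|_2^2 .
$$

We round the blocks of $Z$ in increasing order. At step $j$, the current block is an isometry into the orthogonal complement of the blocks already fixed. These isometries have a $(2^{j/2}/r)$-net with at most $(3r)^{2m2^j}$ points, which we choose to depend only on the fixed blocks. Move the block to a net point by applying Eq. (C2) within that complement.

Block $j$ moves only in steps $0,\dots,j$, by at most $C2^{j/2}/r$ in total. By Eq. (C1), replacing $Z$ with the resulting unitary $\tilde Z$ changes $O$ by at most $C/r$. The first $2^j$ columns of $\tilde Z$ belong to a deterministic set of size $e^{Cm\ell2^j}$.

Define $\Lambda=r^{-1/2}\operatorname{diag}(u)\otimes\mathbb 1$ and $V_L=U^\dagger(\tilde Z\otimes\mathbb 1_I)$. Order the columns so that the $r$ copies of each column of $\tilde Z$ are adjacent. Then $\Lambda$ has the norms stated in Eq. (10), and

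$$
\|O_U-V_L\Lambda V_L^\dagger\|_2\le C/r. \tag{C3}
$$

For any fixed isometry $Y$, the matrix $U^\dagger Y$ is uniformly distributed. Sum over the possible values of the first $2^j$ columns of $\tilde Z$, and condition on $\xi$. It follows that the first $r2^j$ columns of $V_L$ have density at most $e^{Cm\ell2^j}/\Pr(\xi)$ relative to the uniform law. Their relative entropy is therefore at most $2^jh$, where

$$
h=Cm\ell-\log\Pr(\xi),\qquad\mathbb E\,h\le C'm\ell. \tag{C4}
$$

Continue to condition on $\xi$. Let $\nu_j$ be the law obtained by keeping the first $r2^j$ columns of $V_L$ and completing them uniformly to a unitary. Then $\nu_L$ is the law of $V_L$, and $\mathrm{KL}(\nu_j\|\mathrm{Haar})\le2^jh$. Let $\nu_{-1}$ be Haar measure.

The laws $\nu_j$ and $\nu_{j-1}$ agree on the columns in blocks before $j$. Given these columns, $\nu_{j-1}$ is uniform on an isometric copy of $\mathrm U(D')$ with $D'\ge D/2$. By the chain rule, the mean conditional relative entropy of $\nu_j$ is at most $2^jh$. Applying Eq. (7) on each copy gives a coupling $(V_j,V_{j-1})$ in which the earlier blocks coincide and

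$$
\mathbb E\big[\|V_j-V_{j-1}\|_2^2\,\big|\,\xi\big]\le C\,2^jh/D.
$$

Glue these couplings together and set $V=V_{-1}$. This unitary is Haar distributed for each value of $\xi$, so it is independent of $\Lambda$.

Block $j$ is the same in $V_L,\dots,V_j$. Between $V_L$ and $V$ it therefore moves by at most $\sum_{i\le j}\|V_i-V_{i-1}\|_2$. By Minkowski's inequality, the conditional mean square of this sum is at most $C2^jh/D$. Hence

$$
\mathbb E\big[\|(V_L-V)\Lambda\|_2^2\,\big|\,\xi\big]\le\sum_j\frac{u_{(j)}^2}r\,\frac{C2^jh}D\le\frac{Ch}{rD}.
$$

By Eq. (C4), the average over $\xi$ is at most $C\ell/r^2$. Combining this with Eq. (C3) and with $\|V_L\Lambda V_L^\dagger-V\Lambda V^\dagger\|_2\le2\|(V_L-V)\Lambda\|_2$ proves Eq. (10).

## Appendix D: Schmidt Spectrum of a Fixed Operator

We need the Marchenko–Pastur law under the assumptions $\operatorname{tr}\Lambda=0$, $\|\Lambda\|_2=1$ and $\|\Lambda\|\to0$ alone. These allow the normalized moments of Ref. [9] to diverge, so we adapt its replica calculation.

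Let $O'=V\Lambda V^\dagger$ with $V$ Haar random. For an integer $k\ge1$, put $M_k=a^{-2}\sum_j(x'_j)^k=a^{2k-2}P^{(k)}(O')$. Let $T_\sigma$ permute replicas, and let $d$ be the Cayley distance between permutations. For $\nu=1,2$ and $n=2k\nu$, the replica formula [9] reads

$$
M_k^\nu=a^{d(\alpha,\beta)}\operatorname{tr}\big[O'^{\otimes n}(T^A_\alpha\otimes T^B_\beta)\big].
$$

On each group of $2k$ replicas, $\alpha=(2k\;1)(23)\cdots$ and $\beta=(12)(34)\cdots$ are the two staggered pairings. Thus $d(\alpha,\beta)=\nu(2k-2)$.

The Weingarten formula and the estimate $D^n\mathrm{Wg}_{\pi\sigma}=\delta_{\pi\sigma}+O(1/D)$ [24] give

$$
\mathbb EM_k^\nu=\sum_{\pi,\sigma\in S_n}\big(\delta_{\pi\sigma}+O(1/D)\big)\operatorname{tr}[T_\pi\Lambda^{\otimes n}]\,g(\sigma),\qquad g(\sigma)=\frac{a^{d(\alpha,\beta)}}{a^{d(\sigma,\alpha)}\,b^{d(\sigma,\beta)}}.
$$

The triangle inequality and $b\ge a$ imply $g\le1$. The factor $\operatorname{tr}[T_\pi\Lambda^{\otimes n}]$ equals $1$ if $\pi$ is a pairing, and $0$ if $\pi$ has a fixed point. Otherwise its modulus is at most $\|\Lambda\|$. Therefore

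$$
\mathbb EM_k^\nu=\sum_{\sigma\text{ a pairing}}g(\sigma)+O\big(\|\Lambda\|+1/D\big). \tag{D1}
$$

By Wick's theorem, the sum over pairings is exactly the value obtained on replacing $O'$ by a Gaussian Hermitian matrix $G$ with $\mathbb E\,G\otimes G=T_{(12)}/D^2$. In an orthonormal Hermitian product basis, $G$ has independent real Gaussian coefficients of variance $1/D^2$. Its rescaled Schmidt weights are thus the eigenvalues of $\Gamma\Gamma^T/b^2$, with $\Gamma$ a standard real Gaussian $a^2\times b^2$ matrix. The empirical moments of this Wishart matrix approach those of $\mu_\gamma$ in mean square [25].

Equation (D1) for $\nu=1,2$ now gives $M_k-\int x^kd\mu_\gamma\to0$ in mean square. The error depends on $\Lambda$ only through $\|\Lambda\|$, so the conclusion also holds for the random $\Lambda$ of Eq. (10) when $\ell\to\infty$. Since $\mu_\gamma$ is supported in $[0,4]$, the method of moments gives

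$$
a^{-2}\sum_j\psi(x'_j)-\int\psi\,d\mu_\gamma\to0
$$

in probability, for every continuous $\psi$ of polynomial growth. This is the form used in the main text.
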